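\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{times,fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\has}{\sqsupseteq}
\newcommand{\cat}{\mathbin{@}}
\newcommand{\op}[1]{\mathsf{#1}}
\newcommand{\str}{\mathit{str}}
\newcommand{\num}{\mathit{int}}
\newcommand{\code}[1]{\langle #1\rangle}

\begin{document}

\title{On the Complexity of String Theories\\ with Length Bounds in Binary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
String solvers used in program analysis often bound the length of each string
and translate the constraints to SAT character by character. Jha, Seshia and
Limaye showed that, under a constant length bound, satisfiability for the
quantifier-free theory of equality, concatenation, extraction and containment
is NP-complete. We prove that it remains in NP when the bound is part of the
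input and is written in binary, so that models may be exponentially long. This
holds for arbitrary word equations and any number of negated containments, and
also with bounded integer arithmetic on lengths and positions,
\textsf{indexOf}, replacement of the first occurrence, and lexicographic
comparison. The proof shows that, once lengths and positions are fixed, the
lexicographically least solution is generated by a grammar of polynomial size.
Under the same binary bounds, adding membership in finite automata makes the
problem PSPACE-complete, and adding \textsf{replaceAll} makes it
NEXPTIME-complete. The results hold over every fixed alphabet with at least two
letters.
\end{abstract}

\section{Introduction}

Programs that parse or filter text produce path conditions in which strings are
compared, cut, joined and searched. These strings have bounded length, but the
bound guaranteed by the programming language is typically a number such as
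$2^{31}$. A solver that spends a Boolean variable on every bit of every string
must work with a much smaller bound, and it then misses the behaviours that
require long inputs.

Jha, Seshia and Limaye~\cite{jsl} defined a theory of strings modelled on
library operations and proved it NP-complete when all lengths are bounded by a
constant $L$. Their certificate lists the characters of each string. If $L$ is
given in binary, this argument yields only NEXPTIME. For bit-vectors such a jump
is real: quantifier-free satisfiability with binary widths is
NEXPTIME-complete~\cite{kfb}. For word equations alone it can be avoided by
compressing the solution~\cite{pr}. The obstacle to doing this for the whole
theory is negated containment, which is also implicit in \textsf{indexOf} and
\textsf{replace}. It demands a mismatch at each of exponentially many
alignments, and both of its arguments may depend on the same unknowns.

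Our main result is that \emph{the whole quantifier-free theory remains in NP
when $L$ is written in binary}, even after it is extended with bounded
arithmetic and several further library operations. It therefore has a
translation to SAT of size polynomial in the formula and in $\log L$. We also
classify two extensions under the same bounds: regular membership gives a
PSPACE-complete problem, and \textsf{replaceAll} an NEXPTIME-complete one.

\section{Related Work}

The analysis in~\cite{jsl} and solvers such as HAMPI~\cite{hampi} represent
bounded strings explicitly. In the presence of length constraints the bound
cannot simply be dropped: Gambhir~\cite{gambhir} recently proved that word
equations with length equalities are undecidable.

The closest earlier result is due to Plandowski and Rytter~\cite{pr}. They
showed that a word equation whose variable lengths are given in binary can be
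solved in polynomial time, and that its lexicographically first solution is
highly compressible. Related constructions produce small grammars for generic
solutions of word equations~\cite{dkm} and of substring equations~\cite{knw}.
After guessing lengths and mismatch positions, these methods give NP membership
for the part of our theory that does not involve negated containment. They
leave the unconstrained positions free, or fill them with a single letter, and
such a filling may create a forbidden occurrence. \emph{We extend the
compressibility theorem to systems with any number of negated containments.}
For the full theory with binary bounds, we know of no earlier upper bound
better than NEXPTIME.

Negated containment has also been studied for unbounded strings.
\begin{enumerate}
\item Chen et al.~\cite{position} give an NEXPTIME procedure for negated
containments with length and regular constraints, provided that the variables
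in the containments range over flat languages. They retain decidability when
chain-free equations are added.
\item Havlena et al.~\cite{notcontains} decide a single negated containment with
arbitrary regular constraints in EXPSPACE, and also obtain decidability with
chain-free equations. They leave the combination with length constraints for
future work.
\end{enumerate}
These results need no length bound, so ours do not subsume them. \emph{We assume
a bound in binary, and impose no condition on the shape of the equations, the
number of negated containments or the flatness of the languages.}

Several of our tools are borrowed. The block decomposition of
Lemma~\ref{lem:blocks} is the standard analysis of cuts and free
intervals~\cite{pr,dkm}. We track partial matches as in the Aho--Corasick
automaton~\cite{ac}, and group overlaps by period as in compressed pattern
matching~\cite{krs}. Exchanging loops of equal length is a known way to analyse
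the least words of a regular language~\cite{fs}, and our pigeonhole argument on
subset sums follows Eisenbrand and Shmonin~\cite{es}. Bounds in terms of the
number of automaton states do not suffice here, because the forbidden strings
are exponentially long and change with the solution. Tilings were used for lower
bounds on \textsf{replaceAll}, in the unbounded setting, in~\cite{ostrich}.

\section{Theory Definition}

Fix a finite ordered alphabet $\Sigma$ with at least two letters
$\mathtt a,\mathtt b$. Figure~\ref{fig:syntax} defines the core theory S, which
contains the theory of~\cite{jsl}.

\begin{figure}[h]
\[
\begin{array}{rcl}
\str &::=& c \mid s \mid \str[\num:\num] \mid \str\cat\str
  \mid \op{replace}(\str,\str,\str)\\[2pt]
\num &::=& \nu \mid i \mid \lvert\str\rvert \mid \op{indexOf}(\str,\str,\num)
  \mid \num+\num \mid \num-\num \mid \num\cdot\num\\[2pt]
\mathit{atom} &::=& \str=\str \mid \str\has\str \mid \str\has_{\num}\str
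  \mid \str\prec\str \mid \num\le\num
\end{array}
\]
\caption{\textbf{Syntax of S.} Here $c$ is a string constant, $s$ a string
variable, $\nu$ a binary numeral and $i$ an integer variable. Expressions are
written as trees. A formula is a Boolean combination of atoms.}
\label{fig:syntax}
\end{figure}

\noindent\textbf{String Predicates:} Apart from equality there are three.
\begin{enumerate}
\item Containment at a position: $t\has_i u$ means that $t=xuz$ for some $x,z$
with $|x|=i-1$.
\item Containment: $t\has u$ means that $t\has_i u$ for some $i$.
\item Comparison: $\prec$ is the strict lexicographic order.
\end{enumerate}

\noindent\textbf{String Functions:} Concatenation is written $t\cat u$ and
length $|t|$.
\begin{enumerate}
\item Extraction: $t[i:j]$ consists of letters $i$ to $j$ of $t$ if
$1\le i\le j\le|t|$. Otherwise it is the empty string $\epsilon$.
\item Search: $\op{indexOf}(t,u,i)$ is the least $j\ge i$ with $t\has_j u$, or
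$0$ if there is none.
\item Replacement: $\op{replace}(t,u,v)=xvz$ if $t=xuz$ with $x$ as short as
possible. It is $t$ if $u$ does not occur in $t$.
\end{enumerate}

\noindent\textbf{Bounded Satisfiability:} The input is a formula $\phi$ and an
integer $L\ge1$ \emph{in binary}. The question is whether $\phi$ has a model in
which string variables have length at most $L$ and integer variables lie in
$[-L,L]$. Smaller bounds for individual variables can be stated in $\phi$. Under
such an assignment every string expression of S has length at most $|\phi|L$,
and every integer expression has polynomially many bits.

\section{Complexity Results}

We classify bounded satisfiability for the following theories.
\begin{enumerate}
\item S: The core theory is in NP (Theorem~\ref{th:np}). This rests on a
compression theorem (Theorem~\ref{th:compress}).
\item E, C, T: These fragments consist of conjunctions of possibly negated
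atoms, with no functions and with the single predicate $=$, $\has$ or $\has_i$,
respectively. They are NP-complete, and so is S (Theorem~\ref{th:hard}).
\item S+R: This theory adds atoms $t\in A$, where $A$ is a nondeterministic
finite automaton. It is PSPACE-complete (Theorem~\ref{th:pspace}).
\item S+G: This theory adds $\op{replaceAll}(t,u,v)$, which replaces
non-overlapping occurrences of $u$ by $v$ from left to right, and returns $t$ if
$u=\epsilon$. It is NEXPTIME-complete (Theorem~\ref{th:nexp}).
\end{enumerate}

Outside formulas we number positions from $0$. We write $w[I]$, or $w[i,j)$, for
the substring on the interval $I=[i,j)$, and $\op{lcp}$ for the length of the
longest common prefix. Let $\#_\ell(w)$ be the number of distinct substrings of
$w$ of length $\ell$, and put $\delta(w)=\max_{\ell\ge1}\#_\ell(w)/\ell$.
Counting the substrings that cross a boundary gives
\begin{equation}\label{eq:concat}
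\delta(w_1\cdots w_r)\le \delta(w_1)+\dots+\delta(w_r)+r-1 .
\end{equation}
A \emph{straight-line program} (SLP) is an acyclic grammar with one rule, of the
form $A\to BC$ or $A\to c$ with $c\in\Sigma$, for each nonterminal. We use three
known facts.
\begin{itemize}
\item[(F1)] A string of length at least $p+q$ with periods $p$ and $q$ has period
$\gcd(p,q)$~\cite{fw}.
\item[(F2)] A string $w$ of length $N\ge2$ has an SLP with
$O(\delta(w)\log^2N)$ rules. Indeed, it has a run-length grammar of size
$O(\delta(w)\log N)$~\cite{knp}, and each run-length rule costs $O(\log N)$
ordinary rules.
\item[(F3)] For strings given by SLPs, one can in polynomial time compute
lengths and individual letters, build an SLP for a substring with given
endpoints, and test equality and containment~\cite{krs,lohrey}.
\end{itemize}

\subsection{Core Theory (S)}

\begin{theorem}\label{th:np}
Bounded satisfiability for S, with the bound $L$ in binary, is in NP.
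\end{theorem}

We first remove the arithmetic. A \emph{system} of length $N$ is a set of
constraints on one unknown string $W\in\Sigma^N$. Positions and intervals are
given in binary, and the constraints are of three kinds:
\begin{enumerate}
\item \emph{letter constraints} $W[i]=c$, with $c\in\Sigma$;
\item \emph{equations} $W[I]=W[J]$, with $|I|=|J|$;
\item \emph{exclusions} $\neg(W[J]\has W[I])$, with $I$ nonempty. We call $W[I]$
the \emph{needle}.
\end{enumerate}
For S+R we also allow \emph{memberships} $W[I]\in A$ and $W[I]\notin A$.
Throughout, $m$ is the number of constraints and $k$ the number of exclusions.

\begin{lemma}\label{lem:reduce}
There is a nondeterministic polynomial-time algorithm that, given an instance
$(\phi,L)$ of S or S+R, either rejects or outputs a system of length $N\ge2$. The
instance is satisfiable if and only if some output system has a solution.
Memberships arise only for S+R.
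\end{lemma}

\begin{proof}
Guess the length of each string expression, the value of each integer expression
and the truth value of each atom. Check the bounds, the arithmetic, the Boolean
structure and all conditions that involve only these numbers. Allot pairwise
disjoint intervals of $W$ to the distinct string expressions, padding $W$ if
necessary. Then add the following constraints.

A constant gives letter constraints. Concatenation and extraction give
equations. A true atom $t=u$, $t\has_i u$ or $t\has u$ gives one equation, after
guessing the position in the last case. A false atom $t=u$ or $t\has_i u$ is
either false because of the guessed numbers, or is certified by a guessed
position and two different letters. For $t\prec u$, true or false, guess
$\op{lcp}(t,u)$ and equate the two prefixes of that length. If both strings
continue, also fix their next letters to be different and in the required order.
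A false atom $t\has u$ gives an exclusion; we reject if $|u|=0$.

Let $j$ be the value guessed for $\op{indexOf}(t,u,i)$, and replace $i$ by
$\max(i,1)$. If $|u|=0$, then $j$ is checked numerically. Otherwise, for $j=0$ we
exclude $u$ from $t[i:|t|]$. For $j\ne0$ we check $i\le j\le|t|-|u|+1$, equate
$u$ with $t[j:j+|u|-1]$, and exclude $u$ from $t[i:j+|u|-2]$. For
$\op{replace}(t,u,v)$, guess and certify $\op{indexOf}(t,u,1)$ in this way, and
describe the result by at most three equations. An atom $t\in A$ gives a
membership.

A model supplies correct guesses and a solution. Conversely, given a solution,
induction on expressions shows that each interval holds the value of its
expression and that all guessed integers and truth values are correct.
\end{proof}

\begin{theorem}\label{th:compress}
Consider a solvable system of length $N\ge2$ without memberships, with $m\ge1$
constraints of which $k$ are exclusions. Its lexicographically least solution $W$
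satisfies
\[
\delta(W)=O\bigl(m(k+1)\log^3N\bigr).
\]
Consequently $W$ has an SLP with $O(m(k+1)\log^5N)$ rules.
\end{theorem}

The proof has three steps. We first divide $W$ into copies of a few
\emph{windows}, each of which can be rewritten on its own. We then define
\emph{loops}, which are parts of a window that can be deleted or doubled, and
show that an interval without loops has small $\delta$. Finally, we show that a
window with many disjoint loops can be rewritten to give a smaller solution.

\paragraph{Blocks and windows.}
Let $C$ consist of $0$, $N$, the endpoints of all intervals in the system, and
$i,i+1$ for each letter constraint at $i$. Thus $|C|\le4m+2$. For each equation
$W[a,a+l)=W[b,b+l)$, \emph{link} the integers $a+h$ and $b+h$ for $0\le h\le l$.
A \emph{cut} is an integer joined to $C$ by a possibly empty chain of links. Its
\emph{distance} is the length of a shortest such chain. A \emph{block} is an
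interval $[x,x')$ between consecutive cuts.

Every interval in the system is a union of blocks. The translation from one side
of an equation to the other maps blocks to blocks. These translations generate
an equivalence relation, whose classes we call \emph{block classes}. A string
satisfies the equations exactly when blocks of the same class have the same
content.

\begin{lemma}\label{lem:blocks}
There are at most $|C|$ block classes. If $W$ satisfies the equations and the
classes have contents $w_1,\dots,w_r$, then
$\delta(W)\le|C|+\sum_h\delta(w_h)$.
\end{lemma}

\begin{proof}
In a given class, choose a block whose left endpoint $x$ has least distance. If
$x\notin C$, then $x$ is interior to the side of the equation that provides the
first link of a shortest chain. The block lies in that side, and translating it
lowers the distance. So every class has a block that starts in $C$.

A substring of length $\ell$ that occurs in no $w_h$ has an occurrence
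$[i,i+\ell)$ with a cut $x$ such that $i<x<i+\ell$. Choose the occurrence and $x$
so that $x$ has least distance. If no point of $C$ lay strictly between $i$ and
$i+\ell$, the whole occurrence would lie in the side that provides the first
link, and translating it would lower the distance. Hence there are at most
$|C|\ell$ such substrings.
\end{proof}

Consider a class whose blocks have length $B$. Put $x_0=3$ and, as long as
$x_h<\lfloor B/2\rfloor$, put
\[
x_{h+1}=\min\bigl(x_h+\lfloor x_h/3\rfloor,\ \lfloor B/2\rfloor\bigr).
\]
The offset ranges $[x_h,x_{h+1})$ and $[B-x_{h+1},B-x_h)$ are the \emph{windows}
of the class. There are $O(\log N)$ of them, and they leave at most seven offsets
uncovered, which we call \emph{singles}. A window has one \emph{copy} in each
block of its class. A copy of length $n$ has at least $3n$ positions of its own
block on each side.

Fix a solution $W$ and a window. Let $y$ be its content and $n=|y|$. Let $U$ and
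$V$ be the $3n$ letters before and after a copy; they are the same for all
copies. For $y'\in\Sigma^n$, let $W_{y'}$ be the result of writing $y'$ into
every copy. From now on, ``copy'' refers to this window.

A needle is \emph{short} if its length is less than $3n$, and \emph{long}
otherwise. The \emph{head} and \emph{tail} of a long needle are its first and
last $3n$ letters. An interval of the system that meets a copy contains the whole
block of that copy. Hence short needles, heads and tails meet no copy, and they
are the same in $W$ and $W_{y'}$. Call $y'\in\Sigma^n$ \emph{compatible} if the
following hold.
\begin{itemize}
\item[(C1)] Every short needle that occurs in $Uy'V$ occurs in $UyV$.
\item[(C2)] Every occurrence of a tail in $Uy'$ is an occurrence at the same
position in $Uy$.
\item[(C3)] Every occurrence of a head in $y'V$ is an occurrence at the same
position in $yV$.
\end{itemize}

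\begin{lemma}\label{lem:replace}
Every $W_{y'}$ satisfies the equations and letter constraints. For all but at
most $kN$ compatible strings $y'$, it also satisfies all exclusions.
\end{lemma}

\begin{proof}
Blocks of one class keep equal contents. A letter constraint concerns a block of
length one, which has no window. This proves the first claim.

Consider an exclusion $\neg(W[J]\has W[I])$ and a compatible $y'$. If the needle
is short, an occurrence in $W_{y'}[J]$ must meet a copy, and so lies in the
surrounding $Uy'V$. The block of this copy lies in $J$. By (C1) the needle occurs
in $W[J]$, which is impossible.

Let the needle be long. There are at most $N$ shifts $d$ with $I+d\subseteq J$.
We show that, for each of them, at most one compatible $y'$ satisfies
\begin{equation}\label{eq:match}
W_{y'}[I]=W_{y'}[I+d].
\end{equation}

Suppose first that some copy $K\subseteq I$ has a translate $K'=K+d$ that is not
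a copy, or that some copy $K\subseteq I+d$ has a translate $K'=K-d$ that is not a
copy. This condition does not depend on $y'$. Equation~\eqref{eq:match} gives
$y'=W_{y'}[K']$. Copies are separated by at least $6n$ positions, so $K'$ meets
at most one of them. The equality therefore has one of the forms
\[
y'=v,\qquad y'=v\,y'[0,n-h),\qquad y'=y'[h,n)\,v,
\]
where $0<h<n$ and $v$ does not depend on $y'$. Each form determines $y'$: the
second from left to right, and the third from right to left.

In the remaining case, the copies contained in $I+d$ are exactly the translates
of those contained in $I$. Assume~\eqref{eq:match}. Since $|I|>n$, any other copy
that meets $I+d$ does so in a proper prefix, at the end of $I+d$, or in a proper
suffix, at its start. In the first situation the tail occurs in $Uy'$ and covers
that prefix, so $y$ and $y'$ agree on it by (C2). In the second they agree on the
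suffix by (C3). Changing $y'$ back to $y$ therefore alters both sides
of~\eqref{eq:match} in the same way. This gives $W[I]=W[I+d]$, a contradiction.
\end{proof}

\paragraph{Intervals without loops.}
Let $F$ be the set of all short needles, heads and tails, so that $|F|\le2k$. Put
$X=UyV$, indexed from $-3n$ so that $X[i]=y[i]$ for $0\le i<n$. Write $X_{<i}$
for the part of $X$ before position $i$. A \emph{loop} is a pair $(p,q)$ with
$0\le p<q<n$ and $y[p]\ne y[q]$ such that the following holds for both
$(i,j)=(p,q)$ and $(i,j)=(q,p)$:
\begin{itemize}
\item[($*$)] if $\alpha X[j]$ is a prefix of a string in $F$ and $\alpha$ is a
suffix of $X_{<i}$, then $\alpha$ is a suffix of $X_{<j}$.
\end{itemize}
Informally, a reader who is about to read position $i$ may jump to position $j$
without creating a new partial match.

The next lemma controls partial matches that enter an interval from the left. Let
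$a$ be a position of $X$ and let $R\in F$. A prefix $R[0,j+1)$ is a
\emph{failure across $a$} if, for some start $t$ with $t<a\le t+j$, we have
$X[t,t+j)=R[0,j)$, and $X[t+j]$ exists and differs from $R[j]$.

\begin{lemma}\label{lem:fail}
There is a set of at most $3(1+\log_{3/2}|R|)$ strings such that every failure of
$R$ across $a$ is a suffix of one of them.
\end{lemma}

\begin{proof}
A start determines its failure. Group the starts by the integer $h$ with
$(3/2)^h\le a-t<(3/2)^{h+1}$. As $1\le a-t<|R|$, there are at most
$1+\log_{3/2}|R|$ groups. We show that three strings suffice for each.

Let $t_0$ be the largest start in a group and put $Z=X[t_0,a)$. Let $\pi$ be the
least period of $Z$, and $\rho=Z[0,\pi)$. For any other start $t$ in the group,
$X[t,a)$ and $Z$ are both prefixes of $R$. So $X[t,a)$ begins and ends with $Z$,
and has period $t_0-t<|Z|/2$. By (F1), $\pi$ divides $t_0-t$. Thus all starts in
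the group are congruent modulo $\pi$, and each $X[t,a)$ is a prefix of
$\rho^\omega=\rho\rho\cdots$. The longest prefix of $\rho^\omega$ that occurs at
$t$ is therefore $X[t,e)$, for an $e$ that does not depend on $t$.

Put $f=\op{lcp}(R,\rho^\omega)$. If $t+f<e$, the failure is $R[0,f+1)$. If
$t+f>e$, it is the prefix of $\rho^\omega$ of length $e-t+1$. These lengths are
congruent modulo $\pi$, so all failures of this second kind are suffixes of the
longest one. Finally, at most one start has $t+f=e$.
\end{proof}

\begin{lemma}\label{lem:free}
If an interval $K=[a,b)\subseteq[0,n)$ does not contain both positions of any
loop, then $\delta(y[K])=O(1+k\log N)$.
\end{lemma}

\begin{proof}
Call a nonempty string \emph{seen} if it has an occurrence in $X$ whose last
position is in $K$. For each $R\in F$, take the strings given by
Lemma~\ref{lem:fail}, and also the shortest nonempty prefix of $R$ that is not
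seen, if there is one. Call all these strings \emph{exceptional}. Their number is
$g=O(k\log N)$.

We claim that if $zc$ and $zc'$ are seen, for letters $c\ne c'$, then one of them
is a suffix of an exceptional string. Choose a longest $z'$ that has $z$ as a
suffix and for which $z'c$ and $z'c'$ are seen. Take occurrences of these two
strings that end in $K$. Their last positions do not form a loop. So we can name
these positions $i,j$ and find $\alpha$ such that $\alpha X[j]$ is a prefix of
some $R\in F$, and $\alpha$ is a suffix of $X_{<i}$ but not of $X_{<j}$.

Since $z'$ is a suffix of both $X_{<i}$ and $X_{<j}$, it is a proper suffix of
$\alpha$. The string $\alpha X[i]$ is seen, so $\alpha X[j]$ is not seen, by the
choice of $z'$. If $i-|\alpha|<a$, then $\alpha X[j]$ is a failure across $a$.
Otherwise every nonempty prefix of $\alpha$ is seen, and $\alpha X[j]$ is the
shortest nonempty prefix of $R$ that is not seen. In both cases $zX[j]$ is a
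suffix of an exceptional string. This proves the claim.

At most $g$ substrings of $y[K]$ of length $\ell+1$ are suffixes of exceptional
strings. By the claim, the others have pairwise different prefixes of length
$\ell$. Hence $\#_{\ell+1}(y[K])\le\#_\ell(y[K])+g$ for all $\ell\ge0$, and so
$\#_\ell(y[K])\le1+g\ell$.
\end{proof}

\paragraph{Exchanging loops.}
Call a loop $(p,q)$ \emph{deep} if $X[p-n,p)=X[q-n,q)$.

\begin{lemma}\label{lem:deep}
All deep loops have the same second position.
\end{lemma}

\begin{proof}
Suppose that $(p,q)$ and $(p',q')$ are deep and $q<q'$. Put $d=q'-p'$, so that
$0<d<n$. The second loop gives $X[i]=X[i-d]$ for $q'-n\le i<q'$, and this range
contains $p$ and $q$. The first gives $X[p-d]=X[q-d]$. Hence $X[p]=X[q]$, a
contradiction.
\end{proof}

\begin{lemma}\label{lem:pump}
Let $W$ be the lexicographically least solution of a system without memberships.
Suppose that the window has loops $(p_h,q_h)$, none of them deep, with
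$p_1<q_1<\dots<p_t<q_t$. Then $2^t\le N(kN+1)$.
\end{lemma}

\begin{proof}
Assume $t\ge1$ and put $\gamma_h=y[p_h,q_h)$. For $e\in\{0,1,2\}^t$, define
\[
y(e)=y[0,p_1)\,\gamma_1^{e_1}\,y[q_1,p_2)\,\gamma_2^{e_2}\cdots
\gamma_t^{e_t}\,y[q_t,n).
\]
Thus $y=y(\mathbf 1)$, where $\mathbf 1=(1,\dots,1)$.

\emph{Compatibility.} Index $X'=Uy(e)V$ from $-3n$. This string is obtained by
reading $X$ with jumps. If $e_h=0$, we read position $q_h$ in place of $p_h$ and
go on from there. If $e_h=2$, then on first reaching $q_h$ we read $p_h$ in its
place and go on from there. Let $i_r$ be the position of $X$ that supplies
$X'[r]$.

We show by induction on $r$ that a nonempty prefix $\alpha c$ of a string in $F$
that ends at position $r$ of $X'$ also ends at position $i_r$ of $X$. Here
$c=X[i_r]$, so this is clear if $\alpha=\epsilon$. Otherwise, by induction,
$\alpha$ is a suffix of $X_{<i}$, where $i=i_{r-1}+1$. If $i_r=i$, we are done. If
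not, a jump lands at $r$, the positions $i$ and $i_r$ form one of our loops, and
($*$) applies. In this last case $\alpha$ is a suffix of both $X_{<i}$ and
$X_{<i_r}$. Since the loop is not deep, we also obtain $|\alpha|<n$.

Now suppose that $|y(e)|=n$. The statement just proved gives (C1). An occurrence
of a head in $y(e)V$ ends in $V$, where $i_r=r$; this gives (C3). An occurrence
of a tail in $Uy(e)$ starts at a position at most $-2n$, while jumps land only at
positions $r\ge0$. A jump landing at or before the end of this occurrence would
give $|\alpha|\ge2n$. So there is no such jump, which gives (C2). Hence $y(e)$ is
compatible.

\emph{Order.} Let $e$ and $e'$ first differ at coordinate $h$, with $e_h<e'_h$.
After a common prefix, $y(e)$ continues with $y[q_h]$ and $y(e')$ with $y[p_h]$.
These letters differ. So $y(e)\ne y(e')$, and which of the two strings is smaller
depends only on the vector $e-e'$.

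\emph{Counting.} For $e\in\{0,1\}^t$ the sum $\sum_he_h|\gamma_h|$ lies in
$[0,n)$. It is therefore constant on some set $Q$ of at least $2^t/N$ vectors.
Choose $e^*\in Q$ with $y(e^*)$ largest. The strings $y(\mathbf 1+e-e^*)$, for
$e\in Q\setminus\{e^*\}$, have length $n$, so they are compatible. By the
preceding paragraph they are distinct and smaller than $y$. If $y'\prec y$, then
$W_{y'}\prec W$, because the first difference lies in the leftmost copy. So none
of these strings gives a solution, and Lemma~\ref{lem:replace} yields
$|Q|-1\le kN$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:compress}]
Consider a window of $W$ with content $y$. Remove from $[0,n)$ the common second
position of the deep loops, if there are any (Lemma~\ref{lem:deep}). Scan each of
the at most two remaining intervals from left to right. From the current start
$a$, find the least $q$ in the interval such that $[a,q+1)$ contains a loop.
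Record this loop, whose second position is $q$, and restart at $q+1$.

Suppose that $t$ loops are recorded. They satisfy the hypothesis of
Lemma~\ref{lem:pump}. There are at most $(N+1)^4$ distinct exclusions, so
$t=O(\log N)$. The scan divides $y$ into at most $t+2$ intervals without loops and
at most $t+1$ further letters. Lemma~\ref{lem:free} and~\eqref{eq:concat} give
$\delta(y)=O((k+1)\log^2N)$.

A block consists of $O(\log N)$ windows and singles, so its content $w$ has
$\delta(w)=O((k+1)\log^3N)$. Lemma~\ref{lem:blocks} now gives the bound on
$\delta(W)$, and (F2) gives the SLP.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:np}]
Run the algorithm of Lemma~\ref{lem:reduce}. Both $m$ and $\log N$ are polynomial
in $|\phi|+\log L$. Guess an SLP within the size bound of
Theorem~\ref{th:compress}. Using (F3), check that its string has length $N$ and
satisfies every constraint.
\end{proof}

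\begin{corollary}\label{cor:sat}
An instance $(\phi,L)$ of S can be translated into an equisatisfiable
propositional formula in time polynomial in $|\phi|+\log L$.
\end{corollary}

\begin{proof}
Apply the Cook--Levin theorem to Theorem~\ref{th:np}.
\end{proof}

\subsection{Single Predicates (E, C, T)}

NP-hardness of the theory is due to~\cite{jsl}. We include a standard colouring
argument that covers all three fragments. It also settles two details
in~\cite{jsl}. The clause constraints printed there for containment can be met
regardless of the values of the literals. Also, the polynomial bound stated there
for E, by congruence closure, does not take the length bound into account.

\begin{theorem}\label{th:hard}
Bounded satisfiability for each of E, C and T is NP-hard, already for $L=2$.
Hence, with $L$ in binary, it is NP-complete for these fragments and for S.
\end{theorem}

\begin{proof}
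Let $P$ be one of $=$, $\has$ and $\has_1$. It is reflexive, and $P(x,z)$ implies
$x=z$ or $|x|>|z|$. Given a graph, take a variable $s_v$ for each vertex. Require
$\neg P(c,s_v)$ for every string $c$ of length at most two other than
$\mathtt{aa}$, $\mathtt{ab}$ and $\mathtt{ba}$. This leaves exactly these three
values for $s_v$. For each edge $uv$ require $\neg P(s_u,s_v)$, which now means
$s_u\ne s_v$. The formula is satisfiable exactly when the graph is 3-colourable.
\end{proof}

\subsection{Core Theory + Regular Membership (S+R)}

\begin{theorem}\label{th:pspace}
Bounded satisfiability for S+R, with the bound $L$ in binary, is PSPACE-complete.
\end{theorem}

Exchanging loops need not preserve memberships. We instead give each window a
short description from which its letters can be recomputed in polynomial space.
We keep the notation $W,y,n,U,V$. The first step is to enforce (C2) and (C3)
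without reference to the long needles.

\begin{lemma}\label{lem:boundary}
There is a system $\mathcal E$ of length $n$, consisting of at most $2k$ equations
and $6k$ letter constraints, such that $y$ solves $\mathcal E$ and every solution
$y'$ of $\mathcal E$ satisfies (C2) and (C3).
\end{lemma}

\begin{proof}
We use one equation and three letter constraints for each tail $R$. Heads are
treated in the same way after reversing all strings. Let $D$ be the set of strings
$s$ with $1\le|s|\le n$ and $R=U[|s|,3n)\,s$. We must ensure that every $s\in D$
that is a prefix of $y'$ is a prefix of $y$. Assume that $D$ is nonempty, and let
$s_0$ be its shortest element.

Let $Z$ be the last $2n$ letters of $U$, let $\pi$ be the least period of $Z$, and
let $\rho$ be its last $\pi$ letters. For any other $s\in D$, both $Zs$ and $Zs_0$
are suffixes of $R$. So $s=xs_0$, where $Zx$ ends with $Z$. Then $|x|\le n$ is a
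period of $Z$, and $x$ is a suffix of $Z$. By (F1), $x$ is a power of $\rho$. Thus
$D\subseteq\rho^*s_0$.

Put $r=\op{lcp}(y,\rho^\omega)$ and $f=\op{lcp}(s_0,\rho^\omega)$. Let $s_1$ be the
element $\rho^is_0$ of $D$ with $i\pi+f=r$, if it exists. Impose the following
constraints, all of which hold for $y$.
\begin{enumerate}
\item $y'[0,r-\pi)=y'[\pi,r)$, if $r>\pi$.
\item $y'[r]=y[r]$, if $r<n$.
\item For each of $s_0,s_1$ that is not a prefix of $y$, the constraint
$y'[j]=y[j]$ at one position $j$ where that string differs from $y$.
\end{enumerate}
Let $y'$ satisfy them, and let $s=\rho^is_0\in D$ be a prefix of $y'$. If $s$ is
$s_0$ or $s_1$, it is a prefix of $y$ by item 3. Otherwise $i\ge1$, so $y'$ begins
with $\rho$. Items 1 and 2 then give $\op{lcp}(y',\rho^\omega)=r$. If $f<|s_0|$,
this number is also $i\pi+f$, which forces $s=s_1$. Hence $f=|s_0|$. So $s$ is a
prefix of $\rho^\omega$ of length at most $r$, and therefore a prefix of $y$.
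\end{proof}

Let $\mathcal P$ be the list of short needles for the window. The \emph{profile}
of a string $w$ records $|w|$ and the relation that $w$ induces on the states of
each automaton in the system. For each $P\in\mathcal P$ it also records:
\begin{enumerate}
\item whether $P$ occurs in $w$;
\item the leftmost position of $w$ in $P$, or that there is none;
\item the length of the longest prefix of $w$ that is a suffix of $P$;
\item the length of the longest suffix of $w$ that is a prefix of $P$.
\end{enumerate}
For $|w|\le N$, a profile has polynomially many bits.

\begin{lemma}\label{lem:profile}
(a) If $w$ and $w'$ have the same profile, then for all $x,z$ the strings $xwz$
and $xw'z$ induce the same state relations and contain the same members of
$\mathcal P$.

(b) Suppose that the letters of the members of $\mathcal P$ are available through
queries. Given a profile with length entry at most $N$, a rank $r\le kN+1$ and a
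position $i$, one can compute in polynomial space letter $i$ of the
lexicographically $r$-th string with this profile, or detect that it does not
exist.
\end{lemma}

\begin{proof}
(a) The claim about state relations is immediate. If $w$ occurs in some
$P\in\mathcal P$, then entry 2 and the length give $w=w'$. Otherwise no occurrence
of $P$ in $xwz$ covers the displayed $w$. An occurrence inside $x$ or $z$ is
unaffected by the change to $w'$, and one inside $w$ is handled by entry 1. Any
other occurrence meets $w$ in a prefix that is a suffix of $P$, or in a suffix that
is a prefix of $P$. By entries 3 and 4, $w'$ has the same prefix or suffix. The
converse is symmetric.

(b) The profile of $wc$ can be computed in polynomial space from the profile of
$w$ and the letter $c$. This is clear for the length and the state relations. If
$w$ occurs in $P$, its letters can be queried, and entries 1--4 are found by
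exhaustive search. If not, entries 2 and 3 are unchanged. Entry 4 is then computed
from $P[0,j)c$, where $j$ is its old value, and entry 1 becomes true if the new
value is $|P|$.

Profiles are thus the reachable states of a deterministic automaton with states of
polynomial size. Consider the number of strings of length $\ell$ that lead from
one state to another, capped at $kN+1$. It can be computed in polynomial space by
halving $\ell$ and summing over the middle state, as in Savitch's
theorem~\cite{savitch}. Capping intermediate sums and products does not change the
capped result.

Now generate the required string from left to right, storing only the current state
and the remaining rank. At each step try the letters in order, and count the
completions that reach the given profile. If the count is below the remaining rank,
subtract it and try the next letter. Otherwise select this letter. If no letter is
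selected, the string does not exist.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:pspace}]
Intersection nonemptiness for deterministic automata $A_1,\dots,A_r$ over two
letters is PSPACE-hard~\cite{kozen}. It is expressed by $\bigwedge_h s\in A_h$,
with $L$ the product of the numbers of states.

For the upper bound, apply Lemma~\ref{lem:reduce}, and order all windows by
nondecreasing length. A block with a window of length $n'$ has length at least
$7n'$. Hence the short needles for a window consist only of singles and of copies
of strictly shorter windows.

A \emph{description} gives a letter for every single. For every window it gives a
system $\mathcal E$ of the size stated in Lemma~\ref{lem:boundary}, together with a
content for each block class of $\mathcal E$. A content of length one is given as a
letter. A longer one is given by a profile and a rank at most $kN+1$. By
Lemma~\ref{lem:blocks}, a description has polynomial size.

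\emph{Every solvable system has a solution with a description.} Start from any
solution and treat the windows in order. For the current solution $W$ and window
content $y$, take $\mathcal E$ from Lemma~\ref{lem:boundary}. Let $w_1,\dots,w_r$
be the contents in $y$ of the block classes of $\mathcal E$. If $|w_h|=1$, put
$T_h=\{w_h\}$. Otherwise let $T_h$ consist of the first $kN+1$ strings with the
profile of $w_h$, or all of them if there are fewer.

Each element of $T_1\times\dots\times T_r$ defines a different solution $y'$ of
$\mathcal E$, and this $y'$ satisfies (C2) and (C3). Apply
Lemma~\ref{lem:profile}(a) to one block of $\mathcal E$ at a time. It shows that
$y'$ satisfies (C1) and induces the same state relations as $y$. So $W_{y'}$
satisfies the memberships, since their intervals contain every copy that they meet.

If $w_h\in T_h$ for all $h$, keep $y$. Otherwise some $T_h$ has $kN+1$ elements, and
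none is empty. By Lemma~\ref{lem:replace}, one of the strings $W_{y'}$ is then a
solution, and we pass to it. In both cases the window now has a content of the
required form. Later steps change neither this window nor its short needles, so its
part of the description remains valid.

\emph{A description can be checked in polynomial space.} Whether an integer is a
cut, and whether two blocks are in the same class, are reachability questions in
graphs whose vertices have polynomially many bits. They can be answered in
polynomial space, and we name each class by its leftmost block. Given a position of
$W$, we can therefore find its single or its window, and in the latter case its
block class in $\mathcal E$ and its offset. The letter is then read from the
description or computed by Lemma~\ref{lem:profile}(b). Queries to short needles are
answered recursively. They involve only singles and shorter windows, so the
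recursion has polynomial depth and uses polynomial space in total.

Guess a description and reject if some letter is undefined. Verify every constraint
by running through its positions and alignments, keeping a set of automaton states
in the case of a membership. This is a nondeterministic polynomial-space algorithm,
and NPSPACE equals PSPACE~\cite{savitch}.
\end{proof}

\subsection{Core Theory + Global Replacement (S+G)}

\begin{theorem}\label{th:nexp}
Bounded satisfiability for S+G, with the bound $L$ in binary, is NEXPTIME-complete.
Hardness holds even if the last two arguments of every \textsf{replaceAll} are
constants.
\end{theorem}

\begin{proof}
Since $|\op{replaceAll}(t,u,v)|+1\le(|t|+1)(|v|+1)$ and expressions are trees, all
lengths have polynomially many bits. A model can therefore be guessed and evaluated
in exponential time.

For hardness we use the following NEXPTIME-complete
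problem~\cite[Theorem~3]{tiling}. The input is a set of tiles with coloured sides, a
seed tile, and $n\ge1$ in unary. With $M=2^n$, the task is to tile the $M\times M$
square so that adjacent sides match, the boundary is white, and the seed is in the
top left corner.

A \emph{marked tile} is a tile with a bit, where the bit may be $1$ only if the
right side is white. We attach this bit to its top and bottom colours. Number the
marked tiles $1,\dots,r$, and give all colours, with or without a bit, distinct
numbers above $r$. Encode the number $i$ as
$\code{i}=\mathtt a\mathtt b^i\mathtt a$.

Require that the variable $s$ starts with the code of the seed marked $0$ and ends
with $\mathtt{ba}$. Require also that it contains none of $\mathtt{aaa}$,
$\mathtt{bab}$ and $\mathtt b^{r+1}$, and no letter other than $\mathtt a$ and
$\mathtt b$. This says exactly that $s$ encodes a sequence of marked tiles that
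starts with the seed marked $0$.

In a concatenation of codes, every occurrence of $\code{i}$ is one of the codes. So
$r$ nested calls of \textsf{replaceAll} implement any map from marked tiles to
colours. This gives expressions $\mathit{Top}$, $\mathit{Bottom}$, $\mathit{Left}$
and $\mathit{Right}$ for the four sequences of colours, and an expression
$\mathit{Blank}$ in which every tile is mapped to white. Let $w$, $w_0$ and $w_1$
encode white, white with bit $0$, and white with bit $1$. With a new variable $v$,
require
\begin{gather*}
|\mathit{Blank}|=M^2|w|,\qquad v\cat w_0=w_0\cat v,\qquad |v|=(M-1)|w_0|,\\
\mathit{Top}\cat v\cat w_1=v\cat w_1\cat\mathit{Bottom},\qquad
\mathit{Left}\cat w=w\cat\mathit{Right}.
\end{gather*}
Let $L$ be $M^2$ times the length of the longest code.

The first line says that there are $M^2$ tiles and that $v=w_0^{M-1}$. Arrange the
tiles in rows of length $M$. The equation for $\mathit{Top}$ says that vertical
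neighbours match, that the top and bottom boundaries are white, and that the bit is
$1$ exactly in the last column. The right boundary is therefore white. The last
equation then says that horizontal neighbours match and that the left boundary is
white. Conversely, a tiling gives a model by marking its last column with $1$ and
the other columns with $0$.
\end{proof}

\section{Conclusion and Future Work}

Writing the length bound in binary does not change the complexity class of the core
theory, although its models may become exponentially long. Under such bounds,
regular membership raises the complexity to PSPACE and global replacement raises it
to NEXPTIME. All our upper bounds depend on the length bound. In particular, they do
not decide whether unbounded word equations are in NP. Two questions arise directly
from the proofs.
\begin{enumerate}
\item \emph{Sharper compression:} We have not optimized the bound in
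Theorem~\ref{th:compress}. It would be useful to know whether the product $m(k+1)$
can be replaced by $m$.
\item \emph{Practical encodings:} Corollary~\ref{cor:sat} passes through compressed
pattern matching and a generic reduction to SAT. A direct encoding of small grammars
might allow a solver to increase the grammar size, in place of the string length,
from one attempt to the next.
\end{enumerate}

\end{document}
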